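# A short proof of a constant approximation factor for lower-bounded k-median

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower-bounded k-median problem asks for a cheapest clustering with at most k centers in which every cluster contains at least B clients. Wu et al. gave a polynomial-time $(516+\epsilon)$-approximation for it. We give a short proof of their theorem, with ratio $481+\epsilon$. The algorithm consists of a greedy choice of disjoint balls, a local search, and one round of repairs. Apart from elementary facts on network flows, the only result used without proof is an approximation algorithm for ordinary k-median.

**Keywords** approximation algorithm, k-median, lower-bounded k-median, local search

## 1 Introduction

In the k-median problem we are given clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $d$. We seek a set $K\subseteq\mathcal F$ of at most $k$ facilities that minimizes $\sum_{j\in\mathcal C}d(j,K)$. For every fixed $\delta>0$, the local search of Arya et al. [1] finds a $(3+\delta)$-approximate solution in polynomial time.

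Small clusters are undesirable when clustering is used to anonymize data or to aggregate demand. Karger and Minkoff [2] and Guha et al. [3] introduced facility location with a lower bound on cluster sizes, and gave algorithms that meet the bound approximately. Svitkina [4] obtained a constant ratio while meeting it exactly, through a reduction to capacitated facility location. Ahmadian and Swamy [5] reached the ratio $82.6$ by reducing to a special case of that problem, called capacity-discounted facility location. We consider the k-median version.

**Definition 1** (Lower-bounded k-median problem (LBK))**.** An instance is a k-median instance together with a positive integer $B\le|\mathcal C|$. A mapping $\phi:\mathcal C\to\mathcal F$ is *feasible* if it uses at most $k$ facilities and sends at least $B$ clients to each facility it uses. The task is to find a feasible $\phi$ of minimum cost $\Gamma(\phi)=\sum_j d(j,\phi(j))$. This minimum is denoted by $\mathrm{OPT}$.

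Wu et al. [6] gave a $(516+\epsilon)$-approximation for LBK. They start from an algorithm for k-facility location, pass through four further instances, and solve the last one with an algorithm from [5]. The simplest earlier proof we know is that of Arutyunova and Schmidt [7], who merge the clusters of a lower-bounded facility location solution around the centers of a k-median solution. That route gives a smaller constant than ours. The merging step is short, but it leaves the whole difficulty of the lower bounds to the main theorem of [5]. We prove the following theorem, which implies that of [6], without using any result on lower-bounded or capacitated problems.

**Theorem 1.** For every fixed $\epsilon>0$, LBK has a polynomial-time $(481+\epsilon)$-approximation algorithm.

The closest earlier work is [5], and we keep the outline of [4, 5]. We gather the clients at sites that nearly meet the lower bound, exempt some sites from the bound at a price, and then repair those sites. Three changes shorten the proof.

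1. **The first step needs no facility location algorithm.** We greedily choose disjoint balls, each containing $2B/3$ clients and a center of a k-median solution. This gives large sites and settles the bound $k$ at the same time.
2. **There are no intermediate instances.** The optimum, the relaxed solution and the repaired solution are all represented by multisets of arcs on the same sites.
3. **The repair needs no trees or cycles.** In [4–6], leftover clients are forwarded repeatedly along the nearest-neighbor graph, whose cycles require a separate charging argument. We use the fact that the solution being repaired is a *local optimum*. A site with leftover clients is then far from all other exempt sites, and a single move disposes of them.

## 2 A bi-criteria solution from disjoint balls

Compute a $\rho$-approximate k-median solution $K$. Dropping the lower bound cannot increase the optimum, so $\sum_j d(j,K)\le\rho\,\mathrm{OPT}$.

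For $i\in\mathcal F$, let $r_i$ be the least radius for which the closed ball around $i$ contains at least $2B/3$ clients and a member of $K$. Start with $V=\emptyset$ and scan the facilities in nondecreasing order of $r_i$, adding $i$ to $V$ if $d(i,V)>2r_i$ (where $d(i,\emptyset)=\infty$). We call the members of $V$ *sites*. Let $h(j)$ be a site nearest to client $j$, and let $n_i=|h^{-1}(i)|$.

**Lemma 1.** We have $|V|\le k$, and $n_i\ge 2B/3$ for every site $i$. Moreover, there is a feasible mapping $\tau:\mathcal C\to V$ with $\Gamma(h)\le\Gamma(\tau)\le(7+2\rho)\mathrm{OPT}$.

*Proof.* Distinct sites satisfy $d(i,i')>2\max\{r_i,r_{i'}\}$. Every point in the ball of a site $i$ is therefore strictly closer to $i$ than to any other site. Hence $n_i\ge2B/3$ and the balls are disjoint. Each ball meets $K$, so $|V|\le k$.

Let $Q$ be a cluster of an optimal solution, with center $o$. Let $s$ be the least radius of a ball around $o$ containing at least $2B/3$ clients, so that $r_o=\max\{s,d(o,K)\}$. At least $|Q|-2B/3\ge|Q|/3$ clients of $Q$ are at distance at least $s$ from $o$. Also, $d(o,K)\le d(j,o)+d(j,K)$ for every $j$. Whichever term attains the maximum, we get
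$$|Q|\,r_o\le\sum_{j\in Q}\bigl(3d(j,o)+d(j,K)\bigr).$$
The scan guarantees a site within distance $2r_o$ of $o$. Let $\tau$ send all of $Q$ to that site, at cost at most $\sum_{j\in Q}(7d(j,o)+2d(j,K))$. No optimal cluster is split, so $\tau$ is feasible. Summing over $Q$ bounds $\Gamma(\tau)$, and $\Gamma(h)\le\Gamma(\tau)$ by the choice of $h$. ∎

The scan is the usual ball selection of facility location, as in Mettu and Plaxton [8]. The mapping $\tau$ is used only in the analysis.

## 3 The approximation algorithm

If $|V|=1$, we return $h=\tau$. So assume $|V|\ge2$, and let $\ell_i>0$ be the distance from site $i$ to the nearest other site. Phase I sets up a relaxation, Phase II solves it approximately, and Phase III repairs the solution.

We use the standard *path decomposition*. The arcs of a directed multigraph can be partitioned into cycles and paths so that, at each vertex, exactly $(\text{outdegree}-\text{indegree})^+$ paths start and $(\text{indegree}-\text{outdegree})^+$ paths end.

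### 3.1 Phase I: exempting sites at a price

A *plan* is a multiset $X$ of arcs between sites, where an arc stands for moving one client. Its cost $d(X)$ is the total length of its arcs. The *load* of site $i$ is
$$m_X(i)=n_i+\text{indegree}_X(i)-\text{outdegree}_X(i).$$
For $W\subseteq V$, we call $X$ a *$W$-plan* if $m_X(i)\ge B$ for all $i\notin W$. The sites in $W$ are called *hubs*. Their loads are unrestricted and may be negative. Let $c(W)$ be the least cost of a $W$-plan, or $\infty$ if there is none. Define
$$f_i=\tfrac43B\ell_i,\qquad f(W)=\sum_{i\in W}f_i,\qquad \Phi(W)=f(W)+c(W).$$
Up to the choice of prices, minimizing $\Phi$ is the capacity-discounted problem of [5].

**Lemma 2.** The value $c(W)$ is computable in polynomial time. If it is finite, so is a cheapest $W$-plan with the following properties.

(i) A site with an entering arc is not a hub, has no leaving arc, and has load exactly $B$.

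(ii) The arcs that enter a site from $W$ all come from one hub, which is a nearest hub to that site.

*Proof.* Take any $W$-plan and apply these operations as long as possible: delete a loop; replace arcs $p\to i$ and $i\to q$ by $p\to q$; delete an arc entering a hub or a site of load greater than $B$. Each gives a $W$-plan with fewer arcs and no greater cost, and at the end (i) holds.

The $W$-plans satisfying (i) are the integral solutions of a transportation problem. A non-hub demands $B-n_i$ units if $n_i<B$ and otherwise offers $n_i-B$ units, and hubs offer any amount. Solve this problem. To obtain (ii), move the tail of each arc leaving $W$ to a fixed nearest hub of its head. ∎

The next lemma supplies a solution to compare with. It follows an idea of [4].

**Lemma 3.** There are a set $Z\subseteq V$ and a $Z$-plan $Y$ with $d(Y)\le2\Gamma(\tau)$ and $f(Z)\le2d(Y)$.

*Proof.* Let $Z$ be the set of sites unused by $\tau$, and let $Y$ have an arc $h(j)\to\tau(j)$ for each client $j$. Then $m_Y(i)=|\tau^{-1}(i)|$, so $Y$ is a $Z$-plan. The arc of $j$ has length at most $d(j,h(j))+d(j,\tau(j))\le2d(j,\tau(j))$. Each $z\in Z$ is the tail of $n_z\ge2B/3$ arcs of length at least $\ell_z$, and these cost at least $f_z/2$ in total. ∎

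### 3.2 Phase II: local search

Start with $W=V$. As long as $\Phi(W)$ can be decreased by adding one hub, removing one hub, or doing both, make such a move. From now on, $W$ is the final set and $X$ is its plan from Lemma 2.

The following is a slightly weaker form of a bound in [5]. We prove it with the test moves that Gupta and Tangwongsan [9] use for uncapacitated facility location.

**Lemma 4.** We have $d(X)\le f(Z)+d(Y)$ and $f(W)\le f(Z)+d(X)+3d(Y)$.

*Proof.* Take the arcs of $Y$ together with the reversed arcs of $X$, and decompose them into cycles and paths, called *pieces*. At site $i$, exactly $(m_X(i)-m_Y(i))^+$ paths start and $(m_Y(i)-m_X(i))^+$ paths end. For a piece $P$, let $x_P$ and $y_P$ be the total lengths of its arcs from $X$ and from $Y$.

To *switch* $P$ is to remove its $X$-arcs from $X$ and insert its $Y$-arcs. This changes the cost by $y_P-x_P$. Switching a cycle changes no load, and switching a path moves one unit of load from its start to its end. After any set of pieces is switched, the load of $i$ lies between $m_X(i)$ and $m_Y(i)$. In particular:

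(∗) A site outside $W$ keeps load at least $B$, unless it lies in $Z$ and a switched path starts there.

*First bound.* For $z\in Z$, switching all paths that start at $z$ gives a $(W\cup\{z\})$-plan, by (∗). Local optimality gives $\sum(x_P-y_P)\le f_z$ over these paths. Switching all cycles and all paths that start outside $Z$ gives a $W$-plan, so $\sum(x_P-y_P)\le0$ over those pieces. Adding these inequalities yields $d(X)-d(Y)\le f(Z)$.

*Second bound.* We may assume $W\ne\emptyset$. Assign each $z\in Z$ to a nearest member of $W$, and let $Z_w$ be the set assigned to $w$. It suffices to prove, for each $w\in W$, that
$$f_w\le f(Z_w)+\sum_{P\text{ ends at }w}(x_P+3y_P),\tag{1}$$
since the bound then follows by summing over $w$. If $w\in Z$, then $w\in Z_w$ and (1) is immediate.

Let $w\notin Z$. Form $W'$ from $W$ by removing $w$ and, if $Z_w\neq\emptyset$, adding a member $z_w$ of $Z_w$ nearest to $w$. Then
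$$d(z,W')\le2d(z,w)\qquad\text{for all }z\in Z.$$
Indeed, if $z\notin Z_w$, the hub to which $z$ is assigned is still present. If $z\in Z_w$, then $d(z,z_w)\le d(z,w)+d(w,z_w)\le2d(z,w)$.

Switch all paths ending at $w$, which gives $w$ load at least $m_Y(w)\ge B$. For each such path $P$ starting at some $z\in Z$, restore the lost unit by adding an arc to $z$ from a nearest member of $W'$. This arc has length at most $2d(z,w)\le2(x_P+y_P)$. By (∗), the result is a $W'$-plan. Each switched path has raised the cost by at most $(y_P-x_P)+2(x_P+y_P)=x_P+3y_P$. Now $\Phi(W)\le\Phi(W')$ gives (1). ∎

### 3.3 Phase III: repairing the hubs

**Lemma 5.** From $X$ one can compute in polynomial time a plan $X'$ in which every load is $0$ or at least $B$, and
$$d(X')\le4d(X)+\tfrac34f(W).$$

*Proof.* Only hubs can have load below $B$. Call a hub $w$ *drained* if $m_X(w)\le B/3$, and *short* if $B/3<m_X(w)<B$. Call $i$ a *borrower* of the hub $w$ if $X$ has an arc $w\to i$, and let $a_i$ be the number of such arcs. By Lemma 2, a borrower is not a hub, borrows from only one hub, and has load exactly $B$. Moreover, $a_i\le B-n_i\le B/3$.

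*A drained hub $w$ empties its nearest borrowers.* With sums taken over the borrowers of $w$, let
$$a=\sum_i a_i=n_w-m_X(w)\ge B/3,\qquad t=\lfloor3a/B\rfloor\ge1.$$
The weights $3a_i/B$ lie in $[0,1]$ and sum to at least $t$. So $w$ has at least $t$ borrowers, and the distances to the $t$ nearest ones sum to at most $\sum_i(3a_i/B)\,d(w,i)$. Add $B$ arcs to $w$ from each of these $t$ borrowers. Their loads become $0$, and the load of $w$ becomes
$$n_w-a+tB\ \ge\ \frac{2B}3-\frac{(t+1)B}3+tB\ =\ \frac{(2t+1)B}{3}\ \ge\ B.$$
The new arcs cost at most $3\sum_i a_i\,d(w,i)$. Over all drained hubs, this is at most $3d(X)$.

*A short hub $w$ sends its whole load to a nearest other site $u$.* This adds $m_X(w)$ arcs, of total cost at most $B\ell_w=\frac34f_w$.

It remains to check that neither rule empties $u$. No other hub $w'$ lies within distance $2\ell_w$ of $w$. Otherwise, adding $B-m_X(w)<2B/3$ arcs $w'\to w$ to $X$ would give a $(W\setminus\{w\})$-plan at extra cost less than $f_w$, contrary to local optimality. Thus $u$ is not a hub. Nor is $u$ a borrower of a hub $w'\ne w$: by Lemma 2(ii) we would have $d(u,w')\le d(u,w)=\ell_w$, and so $d(w,w')\le2\ell_w$. Hence $u$ starts with load at least $B$ and loses none of it.

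After both rules are applied, the short hubs and the emptied borrowers have load $0$, and all other sites have load at least $B$. ∎

### 3.4 Putting the phases together

*Proof of Theorem 1.* Decompose $X'$ into cycles and paths. Its loads are nonnegative, so at most $n_i$ paths start at site $i$. For each of them, reassign a different client of $h^{-1}(i)$ to the end of the path. Every other client $j$ stays at $h(j)$. The resulting mapping $\phi$ sends exactly $m_{X'}(i)$ clients to each site $i$. Since $|V|\le k$, it is feasible.

Lemmas 3 and 4 give $d(X)\le3d(Y)$ and $f(W)\le8d(Y)$. Lemma 5 then gives $d(X')\le18d(Y)\le36\Gamma(\tau)$. By the triangle inequality and Lemma 1,
$$\Gamma(\phi)\le\Gamma(h)+d(X')\le37\,\Gamma(\tau)\le37(7+2\rho)\,\mathrm{OPT}.\tag{2}$$
With $\rho=3+\delta$ from [1], the ratio is $481+74\delta$.

If the distances are polynomially bounded integers, the algorithm runs in polynomial time, because $3\Phi(W)$ is a polynomially bounded nonnegative integer that decreases at each move. Standard rounding reduces the general case to this one, as follows.

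Assume $\epsilon\le1$, fix $\delta>0$ with $(481+74\delta)(1+\delta)\le481+\epsilon$, and put $n=|\mathcal C|$. For each positive client–facility distance $\Delta$ (if there is none, the instance is trivial), run the algorithm on the metric
$$d'(p,q)=\left\lceil\frac{\min\{d(p,q),\,500n\Delta\}}{\gamma}\right\rceil,\qquad\gamma=\frac{\delta\Delta}{n},$$
whose values are integers of size $O(n^2/\delta)$. Return the output that is cheapest under $d$.

If $\mathrm{OPT}=0$, then by (2) every run returns a solution of cost $0$. Otherwise, consider the run in which $\Delta$ is the longest connection of an optimal solution, so that $\Delta\le\mathrm{OPT}\le n\Delta$. Under $\gamma d'$, that solution costs at most $\mathrm{OPT}+n\gamma\le(1+\delta)\mathrm{OPT}$. By (2), the output costs at most $(481+\epsilon)\mathrm{OPT}<500n\Delta$ under $\gamma d'$. It therefore uses no truncated distance, and its cost under $d$ is no larger. ∎

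## 4 Conclusion

We have shown directly that a $\rho$-approximation for k-median yields a $(259+74\rho+\epsilon)$-approximation for LBK. Some such ingredient is unavoidable, since k-median is the case $B=1$. The main simplification is to use local optimality twice: once to bound the cost of the relaxed solution, and once to show that its violations can be repaired independently of one another. We chose the constants to keep the proof short and have not optimized them.
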